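# Generic dimension of essential sets and essential components in unified vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how large the essential sets and essential components of a typical vector optimization problem are. The feasible set is a fixed compact convex set of dimension $n\ge1$. The preference set is closed, induces a partial order on a Banach space, and has an open ray in its interior relative to a closed subspace of finite codimension $c$ containing it. For a residual set of objectives in the uniform metric, every component of the efficient set is essential. The components are points if $c\le n+1$, and there is only one component if $c\ge n+2$. For $n<c\le 2n$, the largest dimension of an essential set is $k=c-n-1$, whereas the efficient set has dimension exactly $\min\{2k,n-1\}$. Thus an essential component can have twice the dimension of the largest essential sets in it.

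**Keywords** Vector optimization · Essential sets · Essential components · Connectedness · Covering dimension

**Mathematics Subject Classification** 90C29 · 90C31 · 54F45 · 54E52

## 1 Introduction

Essential fixed points and essential components go back to Fort [5] and Kinoshita [11]. In optimization, Yu [20] proved that the weakly efficient solutions of most problems are essential. Luo [12] and Xiang and Zhou [19] studied essential sets and components for scalar and vector problems, respectively. Kapoor and Lalitha [9] extended this theory to preference sets which need not be cones and may have empty interior. They characterized essential sets and components, and gave conditions on the fibres of the objective under which an essential component exists. Their density theorem assumes a nonempty interior and upper semicontinuity of the solution mapping at every problem.

These results do not tell how large an essential set or component can be expected to be. The classical connectedness theorems for efficient sets rely on convexity or quasiconvexity of the objective; see [13,17], and [7] for a recent result. For general objectives, Zaslavski [21,22] showed that the set of minimal values is typically infinite, and is nonclosed for a dense set of problems. We know of no earlier determination of the components or the dimension of a typical efficient set when the preference set has empty interior.

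In this paper we determine both. We fix a compact convex feasible set of dimension $n\ge1$. The preference set satisfies assumption (H) of Sect. 2, which covers every closed convex pointed cone $D\ne\{0\}$ in $\mathbb R^m$, with $c=m-\dim D$. For a residual set of objectives, all components are essential and the following table holds.

| codimension | components | largest dimension of an essential set | dimension of the efficient set |
|---|---|---|---|
| $c\le n+1$ | points | $0$ | $0$ |
| $n+2\le c\le 2n$ | one | $c-n-1$ | $\min\{2(c-n-1),\,n-1\}$ |
| $c>2n$ | one | $n$ | $n$ |

The last row is the classical embedding theorem. The main result is the middle row, where a count of parameters suggests $c-n-1$ in both of the last two columns. A similar doubling occurs in sets constructed for this purpose by Sitnikov [15], Nagami and Roberts [14] and Goto [6]. Our lower bound uses their mechanism, after showing that it arises in a typical problem. Our upper bound is a cohomological analogue of Katětov's theorem [10] that covering dimension is at most twice metric dimension.

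The paper has seven sections. Section 2 collects the assumptions and the topological tools. Section 3 identifies the essential sets of a typical problem. Sections 4 and 5 prove the lower and the upper bounds. Section 6 combines them, and Sect. 7 concludes.

## 2 Preliminaries

Let $Y$ be a real Banach space and $D\subseteq Y$. We write $y\preceq_D y'$ if $y'-y\in D$. Throughout we assume the following.

**(H)** $D$ is closed, $D+D\subseteq D$ and $D\cap(-D)=\{0\}$. There are a closed subspace $Y_0\supseteq D$ of finite codimension $c$ and a vector $q\neq0$ such that $tq\in\operatorname{ri}D$ for all $t>0$, where $\operatorname{ri}D$ is the interior of $D$ in $Y_0$.

Note that $D+\operatorname{ri}D\subseteq \operatorname{ri}D\subseteq D\setminus\{0\}$. We identify $Y$ with $\mathbb R^c\times Y_0$, normed by the maximum of the two norms.

Let $A\subseteq\mathbb R^n$, $n\ge1$, be compact and convex with nonempty interior. For $f:A\to Y$, consider the problem
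$$\text{(P)}\qquad D\text{-}\min f(x)\quad\text{subject to } x\in A .$$
A point $x$ is *efficient* if there is no $x'\in A$ with $f(x)-f(x')\in D\setminus\{0\}$. The set of efficient solutions is denoted by $E(f)$, or by $E(A',f)$ if the feasible set is $A'\subseteq A$.

As in [9], $\mathcal{LU}(A,Y)$ is the space of mappings which are both $D$-lower and $D$-upper semicontinuous. This means that for each $x_0$ and each neighbourhood $V$ of $f(x_0)$, we have $f(x)\in (V+D)\cap(V-D)$ for $x$ near $x_0$.

Let $\mathcal F$ be either $\mathcal{LU}(A,Y)$ or its subspace $C(A,Y)$ of continuous mappings, with the metric $\min\{\sup_A\|f-f'\|,1/2\}$. Then $\mathcal F$ is complete [9, Lemma 4] and is closed under addition of continuous mappings. A property holds for *generic* $f$ if it holds on a residual subset of $\mathcal F$.

We always write $f=(g,h)$ with $g:A\to\mathbb R^c$ and $h:A\to Y_0$. Since $D\subseteq Y_0$, the mapping $g$ is continuous. The preimage under $f\mapsto g$ of an open dense subset of $C(A,\mathbb R^c)$ is open and dense in $\mathcal F$. Convex bodies in $\mathbb R^n$ are bi-Lipschitz equivalent, so we may take $A$ to be a cube or a ball when convenient.

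The following lemma produces dominated points which remain dominated after small perturbations.

**Lemma 1** *Let $f=(g,h)\in\mathcal F$ and $\varepsilon>0$. There exist $\lambda,\eta>0$ with the following property. Suppose that $\beta:A\to[0,1]$ is continuous and $\tilde f=(\tilde g,\tilde h)\in\mathcal F$ satisfies $\sup_A\|\tilde h-(h-\varepsilon\beta q)\|\le\eta$. If*
$$|x-x'|\le\lambda,\qquad \beta(x)=0,\qquad \beta(x')=1,\qquad \tilde g(x)=\tilde g(x'),$$
*then $x\notin E(\tilde f)$.*

*Proof* Let $B$ be the closed unit ball of $Y_0$, and choose $\eta$ with $\varepsilon q+4\eta B\subseteq\operatorname{ri}D$. By the two semicontinuity properties, each point has a neighbourhood in which $h(x)-h(x')\in2\eta B+D$ for all $x,x'$. By compactness, there is $\lambda>0$ such that this inclusion holds whenever $|x-x'|\le\lambda$. For $x,x'$ as in the statement,
$$\tilde f(x)-\tilde f(x')\in\varepsilon q+4\eta B+D\subseteq D\setminus\{0\}.\qquad\square$$

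We write $\dim$ for covering dimension, with $\dim\emptyset=-1$, and $H^*$ for Alexander–Spanier cohomology with integer coefficients. Let $\iota_d$ be the standard generator of $H^d(\mathbb R^d,\mathbb R^d\setminus\{0\})$ and $|\cdot|_\infty$ the maximum norm. We recall four classical facts about subsets of Euclidean spaces.

**(T1)** Dimension is monotone, and $\dim(X\cup X')\le\dim X+\dim X'+1$. A countable union of closed sets of dimension at most $d$ has dimension at most $d$. A subset of $\mathbb R^n$ has dimension $n$ if and only if it has interior points [3, Chap. 1].

**(T2)** If $X\subseteq(0,1)^n$ and $\dim X\le n-2$, then any two points of $(0,1)^n\setminus X$ lie in a continuum contained in $(0,1)^n\setminus X$ (Mazurkiewicz, [3, Sect. 1.8]). A continuum covered by countably many pairwise disjoint closed subsets coincides with one of them (Sierpiński, [4, Sect. 6.1]).

**(T3)** If $\dim X=d\ge1$, there is a continuous $\varphi:X\to[-1,1]^d$ with $\varphi^*\iota_d\ne0$ in $H^d(X,\{|\varphi|_\infty=1\})$. Indeed, some mapping of a closed subset of $X$ into the boundary of the cube has no extension over $X$ with values in that boundary [3, Sect. 1.9]. Extend it to a mapping $\varphi$ into the cube and apply Hopf's extension theorem in Dowker's form [2]. The case $d=1$ is immediate.

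**(T4)** If $c>n$, the restrictions of smooth immersions $\mathbb R^n\to\mathbb R^c$ are dense in $C(A,\mathbb R^c)$ (Hirsch [8]).

We also use Alexander–Spanier cochains on $X$, modulo the locally zero ones [1,16]. The coboundary $\delta$ does not enlarge supports. The support of a cup product, written as juxtaposition, lies in the supports of both factors. Families with locally finite supports can be summed. For closed $F\subseteq X$, the cochains with support disjoint from $F$ compute $H^*(X,F)$.

Let $\chi$ be the indicator function of $(0,\infty)$. For continuous $u:X\to\mathbb R$, regard $\chi(u)$ as a $0$-cochain and put $\langle u\rangle=\delta\chi(u)$. For $u=(u_1,\dots,u_d)$, put $\langle u\rangle=\langle u_1\rangle\cdots\langle u_d\rangle$, an empty product being $1$. This cocycle is supported in $\{u=0\}$. It represents $u^*\iota_d$ relative to any closed set on which $u$ has no zero.

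## 3 Essential sets and essential components

We recall the notions of [9], with $A$ as the ambient space. A problem *near* $(A,f)$ is a pair $(A',f')$, where $A'\subseteq A$ is compact and close to $A$ in the Hausdorff distance, and $f'\in\mathcal{LU}(A,Y)$ is uniformly close to $f$.

**Definition 1** A nonempty compact set $e\subseteq E(f)$ is an *essential set* if every open set containing $e$ meets $E(A',f')$ for all $(A',f')$ sufficiently near $(A,f)$. A connected component of $E(f)$ is *essential* if it contains an essential set.

The following preliminary result reduces our question to the topology of $E(f)$. It uses a bump perturbation of the kind employed in [9,19].

**Theorem 1** *For generic $f$, the essential sets are exactly the nonempty compact subsets of $E(f)$. In particular, every component of $E(f)$ is essential.*

*Proof* For $U$ in a countable base of $A$, let $\mathcal G_U$ consist of those $f$ for which $f(x)\notin f(A\setminus U)+D$ for some $x\in U$. The set $f(A\setminus U)+D$ is closed, by compactness and $D$-lower semicontinuity. Hence $\mathcal G_U$ is open.

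Suppose that $x\in E(f)\cap U$. Take a continuous $\beta$ with $\beta(x)=1$ and $\beta=0$ outside $U$. Then $f-\varepsilon\beta q\in\mathcal G_U$ for every $\varepsilon>0$, since otherwise $x$ would be dominated. Thus $f\in\operatorname{cl}\mathcal G_U$. The boundaries of the sets $\mathcal G_U$ are nowhere dense, so a generic $f$ belongs to $\mathcal G_U$ whenever $E(f)$ meets $U$.

Now let $f\in\mathcal G_U$. Choose $x\in U$ and $\eta>0$ such that $f(x)$ is at distance more than $3\eta$ from $f(A\setminus U)+D$. Let $B$ be the unit ball of $Y$. If $(A',f')$ is near $(A,f)$, then $\sup\|f'-f\|<\eta$, and $A'$ contains a point $x_1$ with $f(x)\in f(x_1)+\eta B+D$.

The set $\{z\in A': f'(z)\preceq_D f'(x_1)\}$ is compact, and $f'$ has an efficient solution $x_2$ on it [9, Lemma 1 and Theorem 1]. By transitivity, $x_2\in E(A',f')$. Since $f(x)\in f(x_2)+3\eta B+D$, we have $x_2\in U$. So, for generic $f$, every singleton in $E(f)$ is essential, which proves the assertion. □

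The next example shows that the residual set cannot be replaced by an open dense set, for any $n$ and $c$.

**Example 1** Let $f\in C(A,Y)$ and $\varepsilon>0$. Cover $A$ by finitely many small nonempty compact sets. Near each of them choose two Cantor sets in $A$, all pairwise disjoint, and map both continuously onto it. Extend by Tietze's theorem and project onto $A$. We obtain disjoint Cantor sets $C_1,C_2$ and a continuous $\sigma:A\to A$, arbitrarily close to the identity, with $\sigma(C_1)=\sigma(C_2)=A$. Put
$$f'(x)=f(\sigma(x))+\varepsilon\operatorname{dist}(x,C_1\cup C_2)\,q .$$
Then $E(f')\subseteq C_1\cup C_2$, so its components are points. Adding $t\operatorname{dist}(x,C_i)q$, with any $t>0$, confines the efficient set to $C_i$. Hence no singleton is essential. Problems without an essential component are therefore dense in $C(A,Y)$.

## 4 Connectedness and lower bounds for the dimension

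In this section $A=[0,1]^n$, $c>n$ and $k=c-n-1$. For $j=1,2$, let $N_j(g)$ be the set of points whose fibre under $g$ has at least $j+1$ elements. Since $D\subseteq Y_0$,
$$A\setminus N_1(g)\subseteq E(f). \tag{1}$$

The first two parts of the next lemma are standard general position statements. The third is responsible for the doubling.

**Lemma 2** *For generic $g\in C(A,\mathbb R^c)$ the following hold.*

(i) *The convex hull of any $k+1$ rational points of $A$ is disjoint from $N_1(g)$.*

(ii) *$N_1(g)$ has Lebesgue measure zero, and $\dim N_2(g)\le\max\{n-2k-2,-1\}$.*

(iii) *There are arbitrarily small $r>0$ such that $g(x)\ne g(x')$ whenever $|x-x'|=r$.*

*Proof* Let $N_{j,r}(g)$ be the set of those $x_0$ for which there are $x_1,\dots,x_j$ in the same fibre, with all distances among $x_0,\dots,x_j$ at least $r$. This set is compact and depends upper semicontinuously on $g$. Moreover, $N_j(g)=\bigcup_l N_{j,1/l}(g)$.

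Fix a convex polytope $P\subseteq A$ of dimension $p$. Triangulate $A$ with mesh less than $r/2$ and with $P$ as a subcomplex, and let $g$ be affine on each simplex. Points as above lie in pairwise disjoint simplices $\sigma_0,\dots,\sigma_j$, and we may take $\sigma_0\subseteq P$ if $x_0\in P$. The mapping
$$(x_0,\dots,x_j)\mapsto\big(g(x_i)-g(x_0)\big)_{i=1}^j\in\mathbb R^{jc}$$
is affine on the product of these simplices. Translating the images of the vertices of $\sigma_1,\dots,\sigma_j$ adds an arbitrary constant to it. Hence, for almost every choice of vertex images, its zero set has dimension at most
$$p+jn-jc=p-j(k+1),$$
and is empty if this number is negative. So, for a dense set of $g$, the set $N_{j,r}(g)\cap P$ lies in a compact polyhedron obeying the same bound.

By upper semicontinuity, each of the following conditions on $N_{j,r}(g)\cap P$ is open in $g$: being empty, having measure less than $1/l$, and having a finite open cover of mesh less than $1/l$ with a prescribed bound on its order. Countable intersections and (T1) now give (i) and (ii).

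For fixed $r$, the condition in (iii) is open by compactness. An immersion satisfies it for all small $r$. By (T4), the set of $g$ satisfying it for some $r<1/l$ is open and dense for each $l$. □

Recall that a nonempty space is *$j$-connected* if every mapping of a sphere of dimension at most $j$ into it extends over the ball.

**Theorem 2** *Suppose that $c>n$. For generic $f$, the set $E(f)$ has full measure in $A$. If $c>2n$, then $E(f)=A$. If $c\le2n$, then $E(f)$ contains a compact set of dimension $k$, and is $(k-1)$-connected when $k\ge1$.*

*Proof* All assertions except the last follow from (1) and Lemma 2(i), (ii), since $c>2n$ means $k\ge n$.

Let $1\le j\le k$ and let $\gamma:S^{j-1}\to E(f)$ be continuous. Extend it to a mapping $\Gamma$ of the closed $j$-ball into $A$. Take a locally finite triangulation of the open ball whose simplices shrink towards the boundary. Replace the values of $\Gamma$ at the vertices by rational points of $A$, with errors tending to zero at the boundary, and interpolate affinely. This gives a continuous extension of $\gamma$. Its image lies in $E(f)$ by (1) and Lemma 2(i). □

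The following lemma is a form of the argument behind the examples in [6,14,15]; see also Wilkinson [18]. We include its short proof.

**Lemma 3** *Let $F_1,F_2,\dots$ be closed nowhere dense subsets of $[0,1]^n$. Suppose that $\dim(F_i\cap F_j)\le p$ for $i\ne j$, where $-1\le p\le n-2$. Then $X=[0,1]^n\setminus\bigcup_iF_i$ has dimension at least $n-p-2$.*

*Proof* Suppose that $\dim X\le n-p-3$, and let $T=\bigcup_{i\neq j}(F_i\cap F_j)$. By (T1), $\dim(X\cup T)\le n-2$. Hence $R=(0,1)^n\setminus(X\cup T)$ is dense in the cube. Each point of $R$ belongs to exactly one $F_i$. By (T2), any two points of $R$ lie in a continuum in $R$, and that continuum lies in a single $F_i$. So one $F_i$ contains $R$, which is a contradiction. □

**Theorem 3** *Suppose that $n<c\le 2n$. Then $\dim E(f)\ge\min\{2k,n-1\}$ for generic $f$.*

*Proof* Let $g$ be as in Lemma 2. Choose $r_1>r_2>\cdots$ tending to $0$, with $r_1>\operatorname{diam}A$, such that no two points of a fibre are at distance exactly $r_i$. Put
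$$F_i=\{x\in A: g(x)=g(x')\text{ for some }x'\in A\text{ with }r_{i+1}\le|x-x'|\le r_i\}.$$
These are compact null sets with union $N_1(g)$. In this definition the distance $|x-x'|$ necessarily lies in the open interval $(r_{i+1},r_i)$. So a point of $F_i\cap F_j$, $i\ne j$, shares its fibre with two different points. Thus $F_i\cap F_j\subseteq N_2(g)$. Apply Lemma 3 with $p=\max\{n-2k-2,-1\}$, and use (1). □

## 5 Upper bounds for the dimension

We begin with small codimension.

**Theorem 4** *Suppose that $c\le n$. For generic $f$, the closure of $E(f)$ has Hausdorff dimension zero, and hence covering dimension zero.*

*Proof* Fix $l\in\mathbb N$, $f\in\mathcal F$ and $\varepsilon>0$, and take $\lambda,\eta$ from Lemma 1. Decrease $\lambda$ so that $|g(x)-g(x')|\le\varepsilon$ when $|x-x'|\le\lambda$. Choose a $\lambda/2$-net $x_1,\dots,x_N$ of $A$ consisting of interior points. Choose $r<\lambda/2$ such that the closed balls $B(x_i,2r)$ are disjoint and contained in $A$, and $N(4r)^{1/l}<1/l$. Let $W$ be their union.

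Let $\pi:\mathbb R^n\to\mathbb R^c$ be a coordinate projection. Choose continuous mappings $\beta:A\to[0,1]$ and $g'$, with $|g'-g|\le4\varepsilon$, such that $\beta=0$ and $g'=g$ outside $W$, while
$$\beta(x)=1,\qquad g'(x)=g(x_i)+\frac{3\varepsilon}{r}\pi(x-x_i)\qquad\text{on }B(x_i,r).$$
Let $\tilde f$ be within $\min\{\varepsilon,\eta\}$ of $(g',h-\varepsilon\beta q)$. By Brouwer's theorem, $\tilde g(B(x_i,r))$ contains the closed ball of radius $2\varepsilon$ about $g(x_i)$. If $x\notin W$ and $|x-x_i|\le\lambda/2$, then $\tilde g(x)$ lies in that ball. Lemma 1 gives $x\notin E(\tilde f)$.

So, on an open dense subset of $\mathcal F$, the closure of the efficient set has a finite cover with $\sum(\operatorname{diam})^{1/l}<1/l$. Intersecting over $l$ proves the theorem. □

For $c>n$, a generic efficient set is dense, so we need a different way to express that it is small.

**Definition 2** Let $k\ge0$. A set $X\subseteq A$ is *$k$-thin* if, for every continuous $\psi:A\to\mathbb R^{k+1}$ and every $\theta>0$,
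$$\psi^*\iota_{k+1}=0\quad\text{in }H^{k+1}\big(X,\,X\cap\{|\psi|_\infty\ge\theta\}\big). \tag{2}$$
Equivalently, $\langle\psi\rangle=\delta b$ on $X$ for a cochain $b$ supported in $\{|\psi|_\infty<\theta\}$.

It is important that $\psi$ is continuous on all of $A$, and not merely on $X$.

**Theorem 5** *Suppose that $n<c\le2n$ and $k=c-n-1$. Then $E(f)$ is $k$-thin for generic $f$.*

*Proof* Let $A$ be the closed unit ball. If $|\psi-\psi'|_\infty<\theta/2$ on $A$, then (2) for $(\psi',\theta/2)$ implies (2) for $(\psi,\theta)$, by a linear homotopy. So it suffices to treat countably many $\theta$ and a countable dense family of $\psi$. By Sard's theorem, we may take $\psi$ smooth on $\mathbb R^n$, with $0$ a regular value of both its first coordinate $\psi_1$ and $\psi_1|_{\partial A}$.

Fix such $\psi$ and $\theta$. We show that (2) holds for $X=E(f)$ on an open dense subset of $\mathcal F$. Put $Z=A\cap\psi^{-1}(0)$. If $Z=\emptyset$, then (2) is trivial, so assume that $Z\neq\emptyset$.

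Let $f=(g,h)$ and $\varepsilon>0$ be given. By (T4), we may assume that $g$ is the restriction of a smooth immersion of $\mathbb R^n$, also denoted by $g$. Its normal bundle has rank $k+1$ and is trivial. Hence there is a continuous field $\nu$ of $c\times(k+1)$ matrices with
$$\det[\nabla g(x),\nu(x)]>0\qquad(x\in\mathbb R^n),$$
where $\nabla g$ is the Jacobian matrix. Take $\lambda,\eta$ from Lemma 1.

*Step 1: the perturbation.* By the regularity assumptions and a partition of unity, there is a smooth compactly supported vector field $\xi$ such that $\nabla\psi_1\cdot\xi>0$ on $Z$ and $\xi$ points strictly into $A$ on $Z\cap\partial A$. For small $\tau>0$, the mapping $\Theta(p)=p+\tau\xi(p)$ is injective and sends $Z$ into $(\operatorname{int}A)\setminus Z$. We also arrange that
$$|\Theta(p)-p|\le\lambda/2,\qquad |g(\Theta(p))-g(p)|\le\varepsilon\qquad(p\in\mathbb R^n).$$
Choose a compact neighbourhood $T$ of $Z$ in $\mathbb R^n$ such that $\Theta(T)\subseteq A\setminus T$ and $|\nu\psi|\le\varepsilon$ on $T$.

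By Tietze's theorem there is a continuous $g':A\to\mathbb R^c$ with $|g'-g|\le2\varepsilon$ and
$$g'=g\ \text{ on }T\cap A,\qquad g'(\Theta(p))=g(p)+\nu(p)\psi(p)\ \text{ for }p\in T.$$
Take a continuous $\beta:A\to[0,1]$ equal to $0$ on $T\cap A$ and to $1$ on $\Theta(T)$. Put $f'=(g',h-\varepsilon\beta q)$. Since $\varepsilon$ is arbitrary, it is enough to prove (2) for $X=E(\tilde f)$ and all $\tilde f$ near $f'$.

*Step 2: comparison with a product mapping.* Let $B$ be the closed ball of radius $a\le\lambda/2$ about $0\in\mathbb R^n$. For $0<\theta'\le\theta$, put
$$P=A\cap\{|\psi|_\infty\le\theta'\},\qquad P_0=A\cap\{|\psi|_\infty=\theta'\}.$$
Take $a$ and $\theta'$ so small that $P+B\subseteq T$. For $(w,x)\in B\times P$, define
$$G(w,x)=g'(\Theta(x+w))-g'(x)=g(x+w)-g(x)+\nu(x+w)\psi(x+w).$$
Then $G(w,x)=J(w,x)\,G_0(w,x)$, where $G_0(w,x)=(w,\psi(x))\in\mathbb R^c$ and
$$J(w,x)=\Big[\int_0^1\big(\nabla g(x+tw)+\nu(x+w)\nabla\psi(x+tw)\big)\,dt,\ \ \nu(x+w)\Big].$$
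Column operations give $\det J(0,x)=\det[\nabla g(x),\nu(x)]>0$. After decreasing $a$, we have $\det J>0$ on the contractible set $B\times A$. So $J$ is homotopic to the identity matrix through fields of invertible matrices. Consequently, $G$ is homotopic to $G_0$ through mappings without zeros on the compact set
$$\Sigma=(\partial B\times P)\cup(B\times P_0).$$
For $\tilde f$ near $f'$, the same is true of $\tilde G(w,x)=\tilde g(\Theta(x+w))-\tilde g(x)$.

*Step 3: restriction to the efficient set.* Let $X=E(\tilde f)$, where $\tilde f$ is also within $\eta$ of $f'$. For $(w,x)\in B\times P$, the point $x'=\Theta(x+w)$ satisfies $|x-x'|\le\lambda$ and $\beta(x')=1$, while $\beta(x)=0$. By Lemma 1, $\tilde G$ has no zero on $B\times(X\cap P)$. Therefore
$$\iota_n\times\psi^*\iota_{k+1}=G_0^*\iota_c=\tilde G^*\iota_c=0$$
in the cohomology of the product pair $(B,\partial B)\times(X\cap P,X\cap P_0)$. The cross product with the generator of $H^n(B,\partial B)$ is the suspension isomorphism. Thus $\psi^*\iota_{k+1}=0$ in
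$$H^{k+1}(X\cap P,X\cap P_0)\cong H^{k+1}\big(X,X\cap\{|\psi|_\infty\ge\theta'\}\big),$$
where the isomorphism is excision for closed sets. As $\theta'\le\theta$, this gives (2). □

We next show what thinness implies for dimension. As in Katětov's theorem [10], we cut the space into layers on which the hypothesis applies. Here we use two families of layers, and each uses up $k$ coordinates of a mapping into a cube.

**Theorem 6** *If $X\subseteq A$ is $k$-thin, then every compact subset of $X$ has dimension at most $k$, and $\dim X\le2k$.*

*Proof* Suppose that a compact set $C\subseteq X$ has dimension $d>k$. Take $\varphi$ from (T3) for $C$, extend it continuously over $A$, and write $\varphi=(\psi,\psi')$, where $\psi$ has $k+1$ coordinates. By thinness, $\langle\psi\rangle=\delta b$ on $C$ with $b$ supported in $\{|\psi|_\infty<1\}$. Then $\langle\varphi\rangle=\delta(b\langle\psi'\rangle)$, and $b\langle\psi'\rangle$ is supported in $\{|\varphi|_\infty<1\}$. This contradicts (T3).

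For the second assertion, put $\theta=1/8$. We first prove a decomposition.

*Claim.* Let $O\supseteq X$ be open in $A$. Let $u:O\to[1,\infty)$ and $p:O\to\mathbb R^k$ be continuous, and let $u$ have compact sublevel sets. Then $\langle p\rangle=\sum_{i\ge0}\alpha_i$ on $X$, where the $\alpha_i$ are cocycles with
$$\operatorname{supp}\alpha_i\subseteq\{|p|_\infty<\theta,\ (i-1)\theta<u<(i+2)\theta\}. \tag{3}$$

To prove the claim, fix $i$ and define $\psi:A\to\mathbb R^{k+1}$ as follows. Its first coordinate is $\min\{u-i\theta,1\}$ on $O$ and $1$ on $A\setminus O$. The other coordinates are a continuous extension of $p$ from the compact set $\{u\le i\theta+1\}$. Then $\psi$ is continuous on $A$, and $\langle\psi\rangle=\langle u-i\theta\rangle\langle p\rangle$ on $X$. Thinness gives a cochain $b_i$ on $X$ with
$$\delta b_i=\langle u-i\theta\rangle\langle p\rangle,\qquad \operatorname{supp}b_i\subseteq\{|u-i\theta|<\theta,\ |p|_\infty<\theta\}.$$
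Hence $z_i=\chi(u-i\theta)\langle p\rangle-b_i$ is a cocycle supported in $\{|p|_\infty<\theta\}$. It vanishes near points with $u\le(i-1)\theta$, and equals $\langle p\rangle$ near points with $u\ge(i+1)\theta$. In particular, $z_0=\langle p\rangle$. The cocycles $\alpha_i=z_i-z_{i+1}$ satisfy (3), and their locally finite sum is $z_0$. This proves the claim.

Now suppose that $d=\dim X\ge2k+1$. Take a mapping from (T3), and let $F\subseteq X$ be the preimage of the boundary of the cube. By a partition of unity, approximate this mapping within $1/4$ on $X$ by a continuous $\varphi:O\to[-1,1]^d$, where $O\supseteq X$ is open in $A$. Then $|\varphi|_\infty\ge3/4$ on $F$, and a linear homotopy shows that $\langle\varphi\rangle$ represents a nonzero class in $H^d(X,F)$.

Write $\varphi=(\varphi_0,p,p',p'')$, with blocks of sizes $1$, $k$, $k$ and $d-2k-1$. Choose a continuous $v:O\to[2,\infty)$ with compact sublevel sets, and put $u=v+\varphi_0$. Applying the claim to $(u,p)$ and to $(v,p')$, we get
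$$\langle p\rangle=\sum_i\alpha_i,\qquad\langle p'\rangle=\sum_j\alpha'_j.$$
Define the cocycles
$$\omega_+=\sum_{i\ge j}\alpha_i\alpha'_j,\qquad \omega_-=\sum_{i<j}\alpha_i\alpha'_j .$$
Their sum is $\langle p\rangle\langle p'\rangle$. Since $\varphi_0=u-v$, (3) gives $\varphi_0>-3\theta$ on the support of $\omega_+$, and $\varphi_0<3\theta$ on the support of $\omega_-$. As $3\theta<1/2$,
$$\langle\varphi_0+\tfrac12\rangle\,\omega_+=0,\qquad\langle\varphi_0-\tfrac12\rangle\,\omega_-=0 .$$
Therefore the cochain
$$b=\Big[\big(\chi(\varphi_0)-\chi(\varphi_0+\tfrac12)\big)\omega_++\big(\chi(\varphi_0)-\chi(\varphi_0-\tfrac12)\big)\omega_-\Big]\langle p''\rangle$$
satisfies
$$\delta b=\langle\varphi_0\rangle(\omega_++\omega_-)\langle p''\rangle=\langle\varphi\rangle.$$
Its support lies in $\{|\varphi|_\infty\le1/2\}$, which is disjoint from $F$. So the class of $\langle\varphi\rangle$ is zero, a contradiction. □

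## 6 Characterization of generic essential sets and essential components

We now combine the bounds.

**Theorem 7** *Suppose that $D$ satisfies (H) and that $A\subseteq\mathbb R^n$, $n\ge1$, is compact and convex with nonempty interior. Let $\mathcal F$ be $C(A,Y)$ or $\mathcal{LU}(A,Y)$. For every $f$ in a dense residual subset of $\mathcal F$, all components of $E(f)$ are essential, and the following hold.*

(i) *If $c\le n$, the closure of $E(f)$ has Hausdorff dimension zero, and all components are points.*

(ii) *If $n<c\le2n$ and $k=c-n-1$, then $E(f)$ has full measure in $A$, and*
$$\max\{\dim e: e\text{ is an essential set}\}=k,\qquad \dim E(f)=\min\{2k,\,n-1\}.$$
*For $k=0$, all components are points. For $k\ge1$, the set $E(f)$ is $(k-1)$-connected but not $k$-connected. In particular, it is then path connected and not contractible.*

(iii) *If $c>2n$, then $E(f)=A$.*

*Proof* Essentiality follows from Theorem 1, part (i) from Theorem 4, and part (iii) from Theorem 2.

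In (ii), Theorem 2 gives full measure, $(k-1)$-connectedness for $k\ge1$, and a compact subset of dimension $k$. This subset is essential by Theorem 1. By Theorems 5 and 6, no essential set has larger dimension, and $\dim E(f)\le2k$. Since $k<n$, the set $E(f)$ contains no ball, so $\dim E(f)\le n-1$ by (T1). Theorem 3 gives the reverse inequality. For $k=0$ the dimension is zero, so the components are points.

It remains to exclude $k$-connectedness. Take $A=[0,1]^n$, $Q=[0,1]^{k+1}\times\{0\}$ and $\psi(x)=(2x_i-1)_{i\le k+1}$. By (1) and Lemma 2(i), the relative boundary $\partial Q$ lies in $E(f)$. Suppose that this inclusion extends to $\Gamma:Q\to E(f)$. Then $(\psi\circ\Gamma)^*\iota_{k+1}$ generates $H^{k+1}(Q,\partial Q)$. Since $|\psi|_\infty=1$ on $\partial Q$, this contradicts (2) with $\theta=1$. □

**Corollary 1** *Under the assumptions of Theorem 7, the following hold for generic $f$. There is an essential component with more than one point if and only if $c\ge n+2$, and it is then the whole efficient set. There is an essential component of larger dimension than every essential set if and only if $n+2\le c\le2n-1$.*

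**Example 2** Let $k\ge1$, $A=[0,1]^{2k+1}$ and $Y=\mathbb R^{3k+3}$, and let $D$ be a closed ray from the origin. Then $c=3k+2$. A generic problem has a single essential component, of dimension $2k$, while its essential sets have dimension at most $k$. For $k=1$, a generic continuous objective $[0,1]^3\to\mathbb R^6$ thus has a two-dimensional efficient set with no two-dimensional compact subset.

**Remark 1** Essentiality is tested against perturbations of both the objective and the feasible set, but genericity refers to the objective alone. This restriction is needed for the question to be of interest. A generic compact subset of $A$ is totally disconnected, and so is every efficient set contained in it.

## 7 Conclusion

For a fixed compact convex feasible set of dimension $n$ and a preference set satisfying (H), the existence results of [9] for essential components hold generically without any condition on fibres. For continuous objectives, essential components fail to exist on a dense set of problems. Generically, the essential components are either single solutions or the entire efficient set, and the change occurs between codimensions $n+1$ and $n+2$. Theorem 7 gives the exact dimensions for all $n$ and all finite $c$. These results concern the uniform metric; we make no claim about stronger topologies on smooth objectives.
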